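# Learning Monotone Read-Once Threshold Formulas by Splitting along a Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Hellerstein and Karpinski proved that read-once formulas over unweighted threshold gates, without negation, can be learned exactly in time $O(n^3)$ with $O(n^3)$ membership queries. We give a short, self-contained proof with better bounds. One minterm splits the target into two formulas on disjoint variables. These are learned recursively and joined by pairwise tests. The algorithm makes $O(n^2)$ queries, which is optimal up to a constant factor for deterministic algorithms. It runs in time $O(n^2)$ if a query costs one step, and $O(n^3)$ if a query costs $n$ steps.

## 1 Introduction

A formula is read-once if no variable occurs in it twice. Following Hellerstein and Karpinski [HK 90], we call it a ROTB formula (read-once over the threshold basis) if each gate tests whether at least a given number of its inputs are 1. We wish to identify an unknown ROTB formula from its values on assignments of our choice.

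For AND and OR gates, Angluin, Hellerstein and Karpinski [AHK 93] did this with $O(n^2)$ queries. The main theorem of [HK 90], its Theorem 1, covers all ROTB formulas with $O(n^3)$ time and queries. That paper credits Hancock [H 90] with a similar independent result, and asks whether the bounds can be improved. The journal treatment is by Bshouty, Hancock, Hellerstein and Karpinski [BHHK 94]. Larger bases are handled in [HH 91] and [BHH 95] with the help of equivalence queries.

The algorithm of [HK 90] isolates the children of the root before it recurses. This is where its difficulty lies. It pairs minterms with maxterms, proves that different runs of a greedy search agree on common subformulas, and uses that agreement to decide which pairs of variables meet at the root.

We recurse first. If we fix all but one variable of a minterm to 1, and the last to 0, the target becomes an OR of subformulas hanging off one path. Once that OR is learned, a second projection gives the AND of the remaining subformulas off the path. The variables of all these subformulas are then known, so we can switch them on and off and read off their positions. The proof uses no maxterms and no search for common ancestors, and it never compares two minterms. It also saves a factor of $n$ in queries, which to our knowledge is new.

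We borrow the greedy minterm search and recursion on projections from [AHK 93] and [HK 90]. Working at an assignment where one variable controls the output is the idea of a justifying assignment, used in [HH 91] and [BHHK 94]. Our comparison of proofs is with the text of [HK 90]. For [BHHK 94] we rely on its abstract and on the account in [CV 10].

## 2 Preliminaries

The target is a formula on some of the variables $V_n=\{X_1,\dots,X_n\}$; the learner is not told which. We write $\mathrm{var}(g)$ for the set of variables in a formula $g$, and $|g|$ for their number. The assignment $1_S$ gives 1 to the variables in $S$ and 0 to the rest. A *minterm* of a monotone function $f$ is a minimal set $S$ with $f(1_S)=1$. A *projection* of $f$ is obtained by fixing some variables.

The gate $Th^m_k$ outputs 1 when at least $k$ of its $m$ inputs are 1. It is an OR if $k=1$ and an AND if $k=m$. A ROTB formula is *non-degenerate* if it is a constant, or if

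- its leaves are variables,
- every gate has $m\ge 2$ and $1\le k\le m$, and
- no OR feeds an OR, and no AND feeds an AND.

Every ROTB formula, and every projection of one, can be put in this form by absorbing constants, deleting one-input gates, and merging adjacent ORs and adjacent ANDs. We identify formulas that differ only in the order of the inputs to gates.

The *disjuncts* of a formula are the inputs to its root if the root is an OR. The constant 0 has no disjuncts, and any other formula is its own sole disjunct. *Conjuncts* are defined dually. An empty OR means 0, an empty AND means 1, and the OR or AND of one formula means that formula. Thus a formula is the OR of its disjuncts and the AND of its conjuncts. If it is non-degenerate, no disjunct has an OR root and no conjunct has an AND root.

A *membership query* returns the value of the target on an assignment. We keep the assignment in an array, and count one step for changing an entry and one for a query. This agrees with [HK 90], where a greedy search making $n$ queries takes time $O(n)$. To query a projection, we leave its fixed entries untouched, so there is no overhead.

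## 3 Learning by Splitting along a Path

### 3.1 Findmin

Let $f$ be a non-constant monotone function of the variables $W$. Start with $S=W$, and consider each variable $Y$ in turn, deleting it if $f(1_{S-\{Y\}})=1$. By monotonicity, a variable that is kept cannot become deletable later. So this standard procedure finds a non-empty minterm with $O(n)$ time and queries.

### 3.2 The basic decomposition

Let $f$ be non-degenerate and non-constant. Fix any minterm $S$ and any $X\in S$. Let
$$X=h_0,\ h_1,\ \dots,\ h_r=f$$
be the subformulas containing $X$, from the leaf upward. For $i\ge1$, *gate $i$* is the root of $h_i$, and $k_i$ is its threshold. Its inputs other than $h_{i-1}$ are the *side inputs at level $i$*. A side input is *on* if its value at $1_S$ is 1, and *off* otherwise. These labels stay fixed when we consider other assignments.

Let $C$ be the set of all disjuncts of off inputs, and let $D$ be the set of all conjuncts of on inputs. The members of $C\cup D$ are called *pieces*. The level $\ell(u)$ of a piece $u$ is the level of the side input it comes from. Each of the levels $1,\dots,r$ has at least one piece. Put
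$$P=\mathrm{OR}(C),\qquad Q=\mathrm{AND}(D).$$
No member of $C$ has an OR root, so $P$ is non-degenerate and its set of disjuncts is $C$. Dually, $Q$ is non-degenerate and its set of conjuncts is $D$. The sets $\{X\}$, $\mathrm{var}(P)$ and $\mathrm{var}(Q)$ partition $\mathrm{var}(f)$.

### 3.3 Outline of the algorithm

We learn $P$ and then $Q$ by recursion, which gives us the pieces. We then sort the pieces by level and group them into side inputs.

For example, let $f=Th^3_2(X_1\wedge X_2,\ X_3\wedge X_4,\ X_5\vee X_6)$, with $S=\{X_1,\dots,X_4\}$ and $X=X_1$. Then $P=X_5\vee X_6$ and $Q=X_2\wedge X_3\wedge X_4$. Sorting puts $X_2$ at level 1 and the other pieces at level 2. Grouping joins $X_3$ with $X_4$, and $X_5$ with $X_6$.

### 3.4 Lemmas

Given any assignment, define the *balance* of level $i$ as
$$\delta_i=\#\{\text{off inputs at level } i \text{ with value } 1\}-\#\{\text{on inputs at level } i \text{ with value } 0\}.$$

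**Lemma 1** *Gate $i$ has exactly $k_i-1$ on inputs. If all balances of an assignment are zero, then $f$ takes the value of $X$. Otherwise the highest level with non-zero balance decides: $f=1$ if that balance is positive, and $f=0$ if it is negative.*

*Proof:* Passing from $1_S$ to $1_{S-\{X\}}$ changes $f$ and changes no side input. It must therefore change every $h_i$ from 1 to 0, so exactly $k_i-1$ side inputs of gate $i$ are on.

Under an arbitrary assignment, it follows that $k_i-1+\delta_i$ side inputs of gate $i$ have value 1. Hence $h_i=1$ if $\delta_i>0$, $h_i=0$ if $\delta_i<0$, and $h_i=h_{i-1}$ if $\delta_i=0$. □

In particular, gate $i$ is an OR exactly when it has no on input, and an AND exactly when it has no off input. We call level $i$ *mixed* if it has both kinds.

**Lemma 2**

1. *$P$ computes the projection of $f$ that sets $S-\{X\}$ to 1 and $X$ to 0.*
2. *$Q$ computes the projection of $f$ that sets $\mathrm{var}(P)$ to 0 and $X$ to 1.*

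*Proof:* No off input contains a variable of $S$, since deleting that variable from $S$ would leave the input at 0 and $f$ at 1. So the first projection leaves the off inputs untouched. By monotonicity it forces every on input to 1, so no balance is negative. Since $X=0$, Lemma 1 shows that $f=1$ exactly when some off input is 1.

The second projection leaves the on inputs untouched and forces every off input to 0, so no balance is positive. Since $X=1$, Lemma 1 shows that $f=0$ exactly when some on input is 0. □

We now define the tests. Start from the assignment $1_{\mathrm{var}(Q)}$, complement all variables of the pieces $u,v,\dots$, and set $X=b$. Denote the resulting value of $f$ by $f_b[u,v,\dots]$. Under this assignment, an off input is 1 exactly when one of its pieces is listed, and an on input is 0 exactly when one of its pieces is listed.

The *score* of a piece $u$ is
$$s(u)=\sum_w \operatorname{sgn}\bigl(\ell(u)-\ell(w)\bigr),$$
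where $w$ ranges over $D$ if $u\in C$, and over $C$ if $u\in D$.

**Lemma 3**

1. *For $c\in C$ and $d\in D$, we have $\operatorname{sgn}(\ell(c)-\ell(d))=f_0[c,d]+f_1[c,d]-1$.*
2. *For $u,v$ both in $C$ or both in $D$, we have $\operatorname{sgn}(\ell(u)-\ell(v))=\operatorname{sgn}(s(u)-s(v))$.*
3. *At a level that is not mixed, each side input is a single piece. At a mixed level, fix pieces $c\in C$ and $d\in D$, and let $u\ne v$ be pieces, all of that level. If $u,v\in C$, they come from the same side input iff $f_0[u,v,d]=0$. If $u,v\in D$, they come from the same side input iff $f_1[u,v,c]=1$.*

*Proof:* (1) Listing $c$ adds 1 to the balance of level $\ell(c)$, and listing $d$ subtracts 1 from that of level $\ell(d)$. By Lemma 1, $f_b[c,d]$ is 1 if $c$ is higher, 0 if $d$ is higher, and $b$ if the levels agree.

(2) Equal levels give equal scores. Suppose $\ell(u)<\ell(v)$. Each term of $s(u)$ is at most the corresponding term of $s(v)$, and is smaller if $\ell(u)\le\ell(w)\le\ell(v)$. Such a $w$ exists. Otherwise gates $\ell(u)$ and $\ell(u)+1$ would be two ORs (if $u,v\in C$) or two ANDs (if $u,v\in D$).

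(3) The side inputs of an OR are off and have no OR root, so each is its own sole disjunct. The case of an AND is dual.

At a mixed level, let $u,v\in C$. Listing $u,v,d$ gives that level balance 0 if $u$ and $v$ come from the same side input, and balance 1 otherwise. All other balances are zero, so $f_0[u,v,d]$ is 0 or 1 respectively. For $u,v\in D$ the balance is 0 or $-1$, and $f_1[u,v,c]$ is 1 or 0 respectively. □

## 4 The Algorithm

The procedure is given the list of free variables of $f$ and a membership oracle for $f$.

**Learn**$^f$

1. If $f$ has the same value on the all-0 and all-1 assignments, return that constant.
2. Find a minterm $S$ with Findmin, and let $X$ be its first variable.
3. (Split.)
   - (a) Learn $P$ recursively, from $f$ with $S-\{X\}$ set to 1 and $X$ set to 0.
   - (b) Learn $Q$ recursively, from $f$ with $\mathrm{var}(P)$ set to 0 and $X$ set to 1.
   - (c) Let $C$ be the set of disjuncts of $P$, and $D$ the set of conjuncts of $Q$.
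4. (Sort.) Compare each $c\in C$ with each $d\in D$ by Lemma 3(1), and add up the results to get the scores. Sort the pieces into levels $1,\dots,r$ by Lemma 3(1) and (2).
5. (Group.) Group the pieces of each level into side inputs by Lemma 3(3). Form the OR of each group from $C$ and the AND of each group from $D$.
6. Set $h_0:=X$. For $i=1,\dots,r$, let $h_i$ be a threshold gate applied to $h_{i-1}$ and the side inputs of level $i$. Its threshold is one more than the number of groups from $D$ at that level. Return $h_r$.

## 5 Correctness and Complexity

**Theorem 1** *The deterministic algorithm Learn exactly identifies every ROTB formula on $V_n$ with $O(n^2)$ membership queries. It takes time $O(n^2)$ at unit cost per query, and hence time $O(n^3)$ if each query is charged $n$ steps.*

*Proof:* We show by induction on $|f|$ that if a non-degenerate formula $f$ computes the oracle's function, then Learn returns $f$. By monotonicity, step 1 detects exactly the constants. For non-constant $f$, the formulas $P$ and $Q$ of Section 3.2 are non-degenerate and have fewer variables than $f$. Step 3 finds them, by Lemma 2 and induction. Steps 4 and 5 recover the side inputs of every level, by Lemma 3. Step 6 assigns the correct thresholds, by Lemma 1.

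We turn to the cost. Since $\{X\}$, $\mathrm{var}(P)$ and $\mathrm{var}(Q)$ partition $\mathrm{var}(f)$, at most $n$ calls get past step 1, and there are at most $2n+1$ calls in all. Apart from recursion and the work on pairs of pieces, a call takes $O(n)$ time and queries. This includes the sorting: scores are integers in $[-n,n]$, so we bucket sort $C$ and $D$ separately and merge the two lists.

Handling a pair of pieces $u,v$ in step 4 or 5 takes at most two queries and time $O(|u|+|v|)=O(|u||v|)$. (In step 5, the fixed third piece is complemented once for all the tests that use it.) We charge $O(1)$ to each pair of variables $\{Y,Z\}$ with $Y$ in $u$ and $Z$ in $v$. A call charges each pair of variables at most once. This already gives the $O(n^3)$ time and query bounds of [HK 90].

For the quadratic bound, we show that $\{Y,Z\}$ is charged at most twice in the whole run. The calls whose targets contain both variables form a descending chain in the recursion tree. A call that charges the pair in step 4 is the last in the chain, because it sends one variable to $P$ and the other to $Q$.

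Suppose a call charges the pair in step 5, say with $u,v\in C$; the other case is dual. The next target in the chain is $P$, which has this property:

$(*)$ The root is an OR, and $Y$ and $Z$ lie in different inputs of the root.

Consider any call whose target satisfies $(*)$. One of those two inputs, say the one containing $Z$, does not contain the variable $X$ chosen by that call. It is therefore a piece in $C$, at a level that is not mixed. So this call does not charge $\{Y,Z\}$ in step 5. If the chain continues, its next target is this call's $P$, in which $Y$ and $Z$ lie in different disjuncts, so $(*)$ holds again.

Thus each pair is charged at most once in step 4 and at most once in step 5. The total cost is $O(n^2)$. □

Learn sees only the function, yet it returns any non-degenerate formula that computes it. So the proof also shows that this formula is unique, a theorem of Heiman, Newman and Wigderson [HNW 90].

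The sign-finding reduction of [AHK 93] extends Theorem 1 to formulas with negation. The corresponding bound on time and membership queries in [HK 90] is $O(n^4)$, and [CV 10] reports the same query bound for [BHHK 94]. An *equivalence query* submits a formula and receives either confirmation or an assignment on which it differs from the target.

**Corollary 1.1** *Read-once formulas over threshold gates and NOT can be exactly identified with $O(n^3)$ membership queries and at most $n+1$ equivalence queries, in time $O(n^3)$ at unit cost per membership query.*

*Proof:* The identity $\neg Th^m_k(y_1,\dots,y_m)=Th^m_{m-k+1}(\neg y_1,\dots,\neg y_m)$ moves all negations to the leaves, so each variable of the target $f$ has a sign. Maintain a set $W$ of variables of known sign, initially empty. Let $g$ be the projection of $f$ that sets $V_n-W$ to 0. Complementing the negative variables of $W$ turns $g$ into a ROTB function. Learn it by Theorem 1, restore the signs, and submit the result.

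Given a counterexample $a$, let $a'$ be $a$ with $V_n-W$ set to 0. Then $f(a')=g(a)\ne f(a)$. Change $a'$ into $a$ one bit at a time, querying as we go. Some change alters $f$, which reveals the sign of a variable outside $W$. Add it to $W$ and repeat. There are at most $n+1$ rounds. □

## 6 A Matching Lower Bound

The next argument is an adversary argument of a standard kind; compare [A 88] and [CV 10, Lemma 5].

**Theorem 2** *For $n\ge3$, every deterministic algorithm that identifies all ROTB formulas on $V_n$ from membership queries alone makes at least $\binom n2$ queries on some target.*

*Proof:* Let $f=Th^n_2(X_1,\dots,X_n)$. For $i<j$, let $f_{ij}$ be $Th^{n-1}_2$ applied to $X_i\vee X_j$ and the other $n-2$ variables. The functions $f$ and $f_{ij}$ differ at $1_{\{X_i,X_j\}}$ and nowhere else. So on target $f$, the algorithm must query all $\binom n2$ of these assignments. □

## 7 Open Problems

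Theorem 2 does not apply when equivalence queries are allowed. We do not know whether the number of membership queries in Corollary 1.1 can be reduced to $O(n^2)$ while keeping $O(n)$ equivalence queries.
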